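# The Space Complexity of Approximate Hyperplane Distance Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperplane distance depth (HDD) of a point $q$ with respect to a set $P$ of $n$ points in $\mathbb R^d$ adds up the distances from $q$ to the $\binom nd$ hyperplanes spanned by $P$. Durocher and Mashghdoust answer exact HDD queries in $O(n^{d^2})$ space and ask whether less suffices. For every fixed $d\ge2$, we determine how many bits are needed to approximate the mean of these distances for all $q$. The bounds allow unrestricted query time and are tight up to powers of $\log(1/\epsilon)$.

For nondegenerate sets in the unit ball, additive error $\epsilon(1+|q|)$ takes $\tilde\Theta(\min\{n,\epsilon^{-d/(d+1)}\})$ bits. For nondegenerate sets of any size with $L$-bit rational coordinates, where $L\ge C_d\log(1/\epsilon)$, relative error $\epsilon$ takes $\Theta(L)$ bits plus $\tilde\Theta(\epsilon^{-2/3})$ bits if $d=2$, or plus $\tilde\Theta(\epsilon^{-2(d-1)/(d+2)})$ bits if $d\ge3$. All these exponents are smaller than $2d/(d+3)$, the optimal exponent for relative error with arbitrary weighted hyperplanes.

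## 1 Introduction

A depth measure ranks the points of space by how centrally they lie in a data set. Many such measures have followed Tukey's [13]. Since one data set is often compared against many query points, it is natural to ask how much of the data must be retained to evaluate depth.

Durocher and Mashghdoust [3] introduced hyperplane distance depth. Their data structure stores an affine function for each cell in the arrangement of spanned hyperplanes, and they list the reduction of its $O(n^{d^2})$ space as an open direction. We show how far the space can be reduced if a small error is allowed and query time is unrestricted.

Known results on sums of distances to arbitrary hyperplanes give space about $\epsilon^{-2d/(d+3)}$. We prove that spanned hyperplanes need polynomially less, and we give matching lower bounds. The table lists the exponent of $1/\epsilon$ for large point sets. Theorem 1 gives the precise statement.

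| | $d=2$ | $d=3$ | $d\ge3$ |
|---|---|---|---|
| Previous upper bound, either kind of error | $4/5$ | $1$ | $2d/(d+3)$ |
| HDD, relative error (tight) | $2/3$ | $4/5$ | $2(d-1)/(d+2)$ |
| HDD, additive error (tight) | $2/3$ | $3/4$ | $d/(d+1)$ |

In particular, additive error takes $o(1/\epsilon)$ bits in every fixed dimension, whereas the previous exponent tends to $2$ as $d$ grows. The two kinds of error have the same exponent only in the plane.

The upper bounds rest on one observation: when $d-1$ of the spanning points are fixed, the hyperplane has a single degree of freedom. The lower bounds come from two constructions. In the first, approximate depths reveal an arbitrary half of a grid. In the second, a nearly flat set in $\mathbb R^d$ simulates arbitrary weighted hyperplanes in $\mathbb R^{d-1}$.

## 2 Related Work

Throughout, $d\ge2$ is fixed and implicit constants depend only on $d$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$. We write $S^d$ for the unit sphere of $\mathbb R^{d+1}$. A finite set is *nondegenerate* if any $d$ of its points are affinely independent and the set does not lie in a hyperplane.

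**Definition 1 (Hyperplane Distance Depth [3]).** For a nondegenerate set $P\subset\mathbb R^d$, let
$$D_P(q)=\sum_{X\subseteq P,\ |X|=d}\operatorname{dist}(q,\operatorname{aff}X),\qquad \bar D_P(q)=D_P(q)\Big/\binom{|P|}{d}.$$

The structure of [3] evaluates $D_P$ exactly in $O(\log n)$ time. Replacing each distance by the volume of the simplex with vertices $X\cup\{q\}$ gives Oja depth [10].

**Definition 2 ($\ell_1$ Subspace Sketch [5]).** An *$\ell_1$ subspace sketch* of vectors $a_i\in\mathbb R^k$ is a data structure that returns $(1\pm\epsilon)\sum_i|\langle a_i,u\rangle|$ for every $u\in\mathbb R^k$.

Weighted sums of distances to hyperplanes in $\mathbb R^d$ are the case $k=d+1$. Work of Bourgain and Lindenstrauss [1], Matoušek [7] and Siegel [12] shows that $O(\epsilon^{-2d/(d+3)})$ weighted hyperplanes can replace any given family. Bourgain, Lindenstrauss and Milman [2] used spherical harmonics to show that this many can be necessary. Li, Lin and Woodruff [5] extended that lower bound to the number of bits in any data structure. We know of no earlier bound for approximate HDD that exploits the fact that the hyperplanes are spanned. We use two results from this literature.

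**Fact A** ([12, Theorem 1]). For every probability measure $\tau$ on $S^{d-1}$ and every $m\ge1$, there is a probability measure $\tau'$ on at most $m$ points of $S^{d-1}$ such that, for all unit vectors $u$,
$$\big|\mathbb E_\tau|\langle u,y\rangle|-\mathbb E_{\tau'}|\langle u,y\rangle|\big|=O\big(m^{-(d+2)/(2d-2)}\big).$$

**Fact B** (see [5, Lemma 2.1]). Let $\mathcal Cf(u)=\int_{S^{d-1}}|\langle u,a\rangle|f(a)\,da$, where $da$ is the uniform probability measure. Then $\mathcal C$ multiplies spherical harmonics of even degree $j$ by a scalar of absolute value $\Theta((j+1)^{-(d+2)/2})$.

**Definition 3 (Factorization Norm; see [9]).** For a real or complex kernel $K(u,y)$, let $\gamma_2(K)$ be the infimum of $\sup_u\|\Phi(u)\|\cdot\sup_y\|\Psi(y)\|$ over all Hilbert space representations $K(u,y)=\langle\Phi(u),\Psi(y)\rangle$.

This is a norm. It is submultiplicative under pointwise products, and taking real parts does not increase it. Matoušek, Nikolov and Talwar [9] related it to discrepancy. Phillips and Tai [11] used that relation to obtain coresets of size $\tilde O(1/\epsilon)$ for kernel density estimates, and we adopt their idea. We also need the following two tools.

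**Fact C** (Lovett and Meka [6, Theorem 4], with $\delta\to0$). Let $z_j\in\mathbb R^N$ and $c_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-c_j^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,z_j\rangle|\le c_j|z_j|$ for all $j$.

**Fact D** (Warren [14]; see [8, Theorem 6.2.1]). For $T\ge V\ge2$, any $T$ real polynomials of degree at most $D$ in $V$ variables realize at most $(50DT/V)^V$ sign patterns in $\{-,0,+\}^T$.

## 3 Results

This section defines the model, states the main theorem, and proves the lower bounds.

### 3.1 Definitions

**Definition 4 (HDD Sketch).** A *$b$-bit sketch* for a class of point sets assigns a string of $b$ bits to each set $P$ in the class. A decoder, with no limit on its running time, maps this string and any $q\in\mathbb R^d$ to an estimate of $\bar D_P(q)$. The sketch has *additive error* $\epsilon$ if the estimate is always within $\epsilon(1+|q|)$ of $\bar D_P(q)$. It has *relative error* $\epsilon$ if the estimate is always within $\epsilon\bar D_P(q)$.

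Let $A_d(\epsilon,n)$ be the least $b$ that achieves additive error $\epsilon$ for nondegenerate sets of at most $n$ points in the unit ball. Let $R_d(\epsilon,L)$ be the least $b$ that achieves relative error $\epsilon$ for nondegenerate sets of any size whose coordinates are ratios of $L$-bit integers. Put
$$\alpha_2=\frac23,\qquad \alpha_d=\frac{2(d-1)}{d+2}\quad(d\ge3).$$

**Theorem 1.** *For each $d\ge2$ there is a constant $C_d$ such that, if $\epsilon\le1/C_d$, $n\ge C_d$ and $L\ge C_d\log(1/\epsilon)$, then*
$$A_d(\epsilon,n)=\tilde\Theta\big(\min\{n,\epsilon^{-d/(d+1)}\}\big),\qquad R_d(\epsilon,L)=\tilde\Theta(\epsilon^{-\alpha_d})+\Theta(L).$$
*The lower bounds hold without logarithmic losses.*

We assume these conditions on $\epsilon$, $n$ and $L$ from now on. The bound $R_d=\Omega(L)$ is immediate: translates of the standard simplex by different multiples of $Ce_1$, for a large integer constant $C$, need different strings. Theorems 2–5 prove the remaining bounds.

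### 3.2 Lower Bounds

**Theorem 2.** *We have $A_d(\epsilon,n)=\Omega(\min\{n,\epsilon^{-d/(d+1)}\})$ and $R_d(\epsilon,L)=\Omega(\epsilon^{-d/(d+1)})$.*

**Proof.** All points and queries will lie in the ball of radius $2$, which suffices by scaling. Write $x=(x',x_d)$ for $x\in\mathbb R^d$. For a large even integer $r$, let
$$N=r^d/2,\qquad\delta=1/(2dr),\qquad G=\{\delta,2\delta,\dots,r\delta\}^d.$$

*Step 1: a function with one singular point.* For $y\in G$ and $t\in[0,1]^{d-1}$, let $h(y,t)$ be the hyperplane through $y$ and the points $e_j+t_je_d$, $j<d$. Its equation is $x_d-y_d=\langle\xi,x'-y'\rangle$, where $t_j=y_d+\xi_j-\langle\xi,y'\rangle$. The affine map $\xi\mapsto t$ has bounded coefficients and determinant $1-\sum_{j<d}y_j\ge1/2$.

Fix a $C^\infty$ probability density $\beta$ with compact support in $(0,1)$. Changing variables from $t$ to $\xi$, define
$$K_y(z)=\int\operatorname{dist}(y+z,h(y,t))\prod_j\beta(t_j)\,dt=\int|z_d-\langle\xi,z'\rangle|\,\omega_y(\xi)\,d\xi .$$
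Here $\omega_y\ge0$ includes the Jacobian and the factor $(1+|\xi|^2)^{-1/2}$. Uniformly in $y$, it has bounded support, bounded derivatives of each order, and integral $c_y=\Theta(1)$.

If $z'=0$, then $K_y(z)=c_y|z_d|$. Otherwise, let $\psi$ be the marginal of $\omega_y$ in the direction of $z'$. Then
$$\partial_d^2K_y(z)=2\psi(z_d/|z'|)/|z'|.$$
The function $\psi$ has bounded derivatives, and they vanish at $z_d/|z'|$ unless $|z_d|=O(|z'|)$. In both cases,
$$|\partial_d^{2d}K_y(z)|=O(|z|^{1-2d})\qquad(z\ne0).\tag{1}$$

*Step 2: many separated functions.* For $Y\subset G$ with $|Y|=N$, let
$$F_Y(q)=\frac1N\sum_{y\in Y}K_y(q-y).$$
Let $\eta=c\delta$ for a small constant $c\le1/(2d)$, and put $\Delta f(z)=2f(z)-f(z+\eta e_d)-f(z-\eta e_d)$. At the points $j\eta e_d$, $j\in\mathbb Z$, the function $\Delta K_y$ equals $-2c_y\eta$ for $j=0$ and vanishes otherwise. Hence
$$|\Delta^dK_y(0)|=2\tbinom{2d-2}{d-1}c_y\eta=\Theta(\eta).$$
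For $x\in G$, the bound (1) and the inequality $2d-1>d$ give
$$\sum_{y\in G\setminus\{x\}}|\Delta^dK_y(x-y)|=O\Big(\eta^{2d}\sum_{y\ne x}|x-y|^{1-2d}\Big)=O(c^{2d-1}\eta).$$
Fix $c$ small enough that this sum is at most half of $|\Delta^dK_x(0)|$. If $x$ belongs to exactly one of $Y$ and $Y'$, then $|\Delta^d(F_Y-F_{Y'})(x)|=\Omega(\eta/N)$. Therefore
$$\max_{|q|\le2}|F_Y(q)-F_{Y'}(q)|=\Omega(r^{-d-1})\qquad(Y\ne Y').\tag{2}$$

*Step 3: expressing $F_Y$ by depths.* Write $\beta=2\beta_1-\beta_0$, where $\beta_0=1$ and $\beta_1=(1+\beta)/2$ on $[0,1]$. Expanding $\prod_j\beta(t_j)$ expresses $F_Y$ as a fixed linear combination of $2^{d-1}$ integrals, in which each $t_j$ has density $\beta_0$ or $\beta_1$. Both densities are smooth and at least $1/2$, so their quantile functions are smooth.

Consider one of these integrals. Replace the density of each $t_j$, in turn, by the uniform distribution on its quantiles of orders $(i-\frac12)/N$, $1\le i\le N$. As a function of $t_j$, the integrand has at most two smooth pieces, with bounded first and second derivatives. The midpoint rule with $N$ nodes errs by at most $N^{-2}$ times the total variation of the derivative. Applied after composing with the quantile function, it shows that each replacement costs $O(N^{-2})$.

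The integral thus becomes the mean distance $M(q)$ from $q$ to the $N^d$ hyperplanes that use one point from each of $d$ sets $X_1,\dots,X_d$ of size $N$, where $X_d=Y$.

Move these $dN$ points, one at a time, by $O(N^{-2})$ so that they have $O(\log N)$-bit coordinates and no $d+1$ lie on a hyperplane. This is possible because each point must avoid only $O(N^d)$ flats, and a proper flat contains at most a $1/k$ fraction of a $k\times\dots\times k$ grid. Since the determinant in Step 1 is at least $1/2$, the move changes $M$ by $O(N^{-2})$.

Let $X_I=\bigcup_{i\in I}X_i$. Inclusion–exclusion retains exactly the $d$-subsets that meet every $X_i$, so
$$M=\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,N^{-d}\binom{|I|N}{d}\,\bar D_{X_I}.$$
The coefficients are $O(1)$ and do not depend on $Y$. Thus the strings of at most $4^d$ sets, each with at most $dN$ points, determine $F_Y$ to within $O(\epsilon+N^{-2})$. This holds for both kinds of error, because all the mean distances are $O(1)$.

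Take the largest even $r$ with $dN\le n$ and $\epsilon\le c'r^{-d-1}$, where $c'$ is a small constant. For $R_d$, omit the first condition. Since $N^{-2}=o(r^{-d-1})$, the bound (2) shows that different sets $Y$ give different tuples of strings. There are $\binom{2N}N\ge2^N$ such sets, so the strings have length at least $N/4^d$. ∎

In dimension three and higher, relative error costs more.

**Theorem 3.** *For $d\ge3$, we have $R_d(\epsilon,L)=\Omega(\epsilon^{-2(d-1)/(d+2)})$.*

**Proof.** We may assume that $1/\epsilon$ is an integer. Call a rational number or vector *short* if it has $O(\log(1/\epsilon))$ bits. Fix $k=\epsilon^{-O(1)}$ pairwise nonparallel short vectors $a_1,\dots,a_k\in\mathbb R^d$, each with length at most $2$ and nonzero first coordinate, such that every unit vector is within $\epsilon$ of some $\pm a_i$. For $z\in\mathbb R^{d-1}$, put $\ell_i(z)=\langle a_i,(z,1)\rangle$, and let $Z_i=\{z:\ell_i(z)=0\}$.

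*Step 1: base points.* We choose a *group* of $d$ points on each $Z_i$. Call a $d$-subset of these $kd$ points *mixed* if it is not a group. We want every mixed subset to be affinely independent.

Parametrize each point by its coordinates other than the first. For a mixed subset, the determinant of the vectors $(z,1)$ is a polynomial in these parameters. We claim that it is not identically zero.

Let $H_1,\dots,H_d$ be the subspaces $a_i^\perp$ in which the $d$ vectors must lie, ordered so that $H_1\ne H_d$. Pick $x_1\in H_1\setminus H_d$, and then pick each $x_j\in H_j$ outside the span of its predecessors. For $j<d$ this is possible by counting dimensions. For $j=d$ it is possible because the span has dimension $d-1$ and differs from $H_d$. Perturbing and rescaling within each $H_j$ makes all last coordinates equal to $1$. This proves the claim.

The product of all mixed determinants is therefore a nonzero polynomial of degree $k^{O(1)}$. It is nonzero at some integer parameters of size $k^{O(1)}$. This gives short points whose mixed determinants all have absolute value at least $\epsilon^{O(1)}$.

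Let $\eta=\epsilon^C$ for a large integer constant $C$, and move one point of each group by $\eta e_1$. The other $d-1$ points of the group extend to a mixed subset, so they span $Z_i$. Hence each group is now affinely independent. For large $C$, the mixed determinants shrink by a factor of at most $2$.

*Step 2: lifting.* Given short weights $w_i\in(0,2]$, lift each point $z$ of group $i$ to $(z,\eta w_i\ell_i(z))\in\mathbb R^d$. The resulting set $P$ is nondegenerate and has $kd$ short points.

Group $i$ spans the graph of $\eta w_i\ell_i$, whose distance from $(z,0)$ is $(1-O(\eta^2))\,\eta w_i|\ell_i(z)|$. All the lifted points have height $O(\eta^2)$. By Cramer's rule, each mixed subset therefore spans the graph of an affine function with coefficients at most $\eta^2\epsilon^{-O(1)}$, where the last exponent does not depend on $C$. There are $\epsilon^{-O(1)}$ mixed subsets, so for large $C$ and all $z$,
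$$\eta^{-1}D_P((z,0))=\sum_iw_i|\langle a_i,(z,1)\rangle|+O(\epsilon)\,|(z,1)|.\tag{3}$$

*Step 3: counting.* We use spherical harmonics, as in [2, 5]. Let $f\ge0$ be a function on $S^{d-1}$ with integral at most $1$. Move its mass to the nearest of the vectors $\pm a_i$, and round the $k$ masses up to positive multiples $w_i$ of $\epsilon/k$. By (3), the string of the resulting set $P$ determines $\mathcal Cf$ to within $O(\epsilon)$ on the open upper hemisphere. Since $\mathcal Cf$ is even and continuous, the same holds on the whole sphere. Splitting into positive and negative parts, two strings determine $\mathcal Cf$ to within $O(\epsilon)$ for any $f$ with $\|f\|_2\le1$.

The even spherical harmonics of degree at most $r$ span a space of dimension $N=\Theta(r^{d-1})$. By a volume argument, its unit ball contains $2^N$ functions at mutual distance at least $1/2$. By Fact B, their images under $\mathcal C$ are $\Omega(r^{-(d+2)/2})$ apart in $L^2$, and hence in the maximum norm. If $r$ is a small constant times $\epsilon^{-2/(d+2)}$, these functions give distinct pairs of strings. So the strings have length at least $N/2$. ∎

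## 4 Algorithms

We now give a) a procedure that shrinks $P$ to $d$ small weighted subsets, b) a sketch with additive error, and c) a sketch with relative error. In this section $m$ is a large integer parameter, and $\tilde O$ hides powers of $\log m$. In the end, $m$ will be polynomial in $1/\epsilon$.

For $x_1,\dots,x_d\in\mathbb R^d$, define $w\in\mathbb R^{d+1}$ by $\langle u,w\rangle=\det(u,(x_1,1),\dots,(x_d,1))$. Let $w^\circ$ consist of the first $d$ coordinates of $w$. Put $v(x_1,\dots,x_d)=w/|w^\circ|$ if the points are affinely independent, and $v=0$ otherwise. In the first case, $|\langle(q,1),v\rangle|$ is the distance from $q$ to their hyperplane. Taking the expectation over a uniform tuple in $P^d$, define
$$\|u\|_P=\mathbb E|\langle u,v\rangle|,\qquad\text{so that}\qquad\bar D_P(q)=\kappa\,\|(q,1)\|_P.$$
Here $\kappa=|P|^d/\big(d!\binom{|P|}d\big)=\Theta(1)$. We store $\kappa$ to $O(\log(1/\epsilon))$ bits. It remains to approximate $\|\cdot\|_P$.

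Call a map from $P^d$ to $\mathbb R^{d+1}$ a *pencil map* if fixing any $d-1$ arguments confines its values to a two-dimensional subspace. The map $v$ is a pencil map. Indeed, it vanishes if two fixed arguments coincide, and otherwise it is orthogonal to $d-1$ linearly independent vectors $(x_j,1)$. A pencil map remains one if we apply a linear map to it or replace some of its values by $0$.

### 4.1 Shrinking the Point Set

The first lemma is a weighted form of the discrepancy argument in [9, 11], with linear side constraints. The device of removing the top singular directions appears in Larsen [4].

**Lemma 1.** *Let $Y$ and $U$ be finite sets with $|U|\ge2$, let $\mu$ be a probability distribution on $Y$, and let $\ell:Y\to\mathbb R^k$ with $k\ge1$. Let $\Phi$ and $\Psi$ map $U$ and $Y$ to a real Hilbert space, with $\|\Phi(u)\|\le1$. There is a distribution $\nu$ on $O(k)$ points of $Y$ such that $\mathbb E_\nu\ell=\mathbb E_\mu\ell$ and, for all $u\in U$,*
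$$|\langle\Phi(u),\mathbb E_\nu\Psi-\mathbb E_\mu\Psi\rangle|=O\big(k^{-1}\sqrt{\log|U|}\;\mathbb E_\mu\|\Psi\|\big).$$

**Proof.** Let $\Gamma=\mathbb E_\mu\|\Psi\|$. Append the coordinates $1$ and $\|\Psi\|$ to $\ell$. We repeatedly modify $\mu$ while preserving $\mathbb E_\mu\ell$.

Suppose that the support has size $N\ge44(k+3)$. Let $I$ consist of the $\lceil N/2\rceil$ support points with the smallest values of $\mu_y\|\Psi(y)\|$. Each of these values is at most $2\Gamma/N$. Define $Vx=\sum_{y\in I}x_y\mu_y\Psi(y)$ for $x\in\mathbb R^I$. The squared singular values of $V$ sum to at most $4|I|\Gamma^2/N^2$. Let $\Pi$ project onto the orthogonal complement of the top $\lfloor|I|/64\rfloor$ right singular vectors. Then $\|V\Pi\|\le16\Gamma/N$.

Apply Fact C with threshold $0$ for these singular vectors and for the $k+2$ vectors $(\mu_y\ell_j(y))_{y\in I}$. Use threshold $4\sqrt{\ln|U|}$ for the vectors $\Pi V^*\Phi(u)$. The hypothesis holds because $|I|/64+k+3\le|I|/16$. The resulting $x$ satisfies $x=\Pi x$, so
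$$|\langle\Phi(u),Vx\rangle|\le64\,\Gamma\sqrt{\ln|U|}/N.$$
After possibly negating $x$, at least $|I|/4$ of its coordinates equal $-1$. Replace $\mu_y$ by $(1+x_y)\mu_y$ for $y\in I$. This preserves $\mathbb E_\mu\ell$, changes $\mathbb E_\mu\Psi$ by $Vx$, and leaves at most $7N/8$ support points. Over all repetitions, the errors are bounded by a geometric series with the stated sum. ∎

Next we split the absolute value into a smooth part and a part concentrated near zero, in the manner of Ewald summation.

**Lemma 2.** *Let $2\le r\le m$, and let $\Sigma\subseteq S^d$ be covered by $O(m)$ balls of radius $1/r$. We can write $|t|=p(t)-g(t)$ so that the following hold.*

1. *For some $k$ with $m\le k=\tilde O(m)$, there are maps $\chi:S^d\to\mathbb R^k$ and $\zeta:\Sigma\to\mathbb R^k$ with $|p(\langle u,e\rangle)-\langle\chi(u),\zeta(e)\rangle|\le m^{-2}$ for all $u\in S^d$ and $e\in\Sigma$.*
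2. *For every great circle $C\subset S^d$, the kernel $g(\langle u,e\rangle)$ on $S^d\times C$ has $\gamma_2$-norm $O((\log r)/r)$.*

**Proof.** Let $p(t)=\mathbb E|t+Z/r|$, where $Z$ is a standard normal variable with density $\varphi$.

*Part 1.* We have $p''(t)=2r\varphi(rt)$. Fourier inversion gives $|\varphi^{(j)}|\le\mathbb E|Z|^j/\sqrt{2\pi}\le\sqrt{j!}/2$. Hence $|p^{(j)}|\le r^{j-1}\sqrt{j!}$ for $j\ge2$. By Taylor's theorem, on each covering ball $p(\langle u,e\rangle)$ is within $m^{-2}$ of a polynomial in $e$ of degree $O(\log m)$, with coefficients depending on $u$.

Use one block of coordinates per ball. Let $\chi(u)$ list the coefficients for all balls. Let $\zeta(e)$ list the monomials of $e$ in the block of one ball containing $e$, with zeros elsewhere.

*Part 2.* The function $g$ is even and takes values in $[0,1/r]$. For $t>0$, we have $g'(t)=-2\Pr[Z>rt]\in[-1,0]$. Parametrize $C$ by the angle $\theta$. For fixed $u$, the kernel has the form $g(\rho\cos(\theta-\theta_0))$ with $0\le\rho\le1$. This function of $\theta$ is $1$-Lipschitz and has total variation at most $4/r$. Its Fourier coefficients $c_j$ therefore satisfy
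$$|c_j|\le\frac1{r\max\{1,|j|\}},\qquad\sum_jj^2|c_j|^2\le1.$$
Let $\lambda_j=1+|j|+j^2/r^2$. Use the first bound for $|j|\le r^2$, where $\lambda_j\le1+2|j|$. Use the second for $|j|>r^2$, where $\lambda_j\le3j^2/r^2$. This gives $\sum_j\lambda_j|c_j|^2=O(r^{-2}\log r)$. Also $\sum_j1/\lambda_j=O(\log r)$. The sequences $(c_j\sqrt{\lambda_j})_j$ and $(\exp(-ij\theta)/\sqrt{\lambda_j})_j$ form the required factorization. ∎

The two parts of Lemma 2 survive averaging over any number of pencils. This is the key step.

**Lemma 3.** *Let $2\le r\le m$. Let $v$ be any pencil map such that the directions of its nonzero values are covered by $O(m)$ balls of radius $1/r$, and let $\sigma^2=\mathbb E|v|^2$. There are distributions $\nu_1,\dots,\nu_d$, each on $\tilde O(m)$ points of $P$, such that for all $u\in S^d$,*
$$\big|\mathbb E_{\nu_1\times\dots\times\nu_d}|\langle u,v\rangle|-\mathbb E|\langle u,v\rangle|\big|=\tilde O\Big(\frac{\sigma}{mr}\Big).$$

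**Proof.** We replace the $d$ uniform distributions one at a time, keeping the expectation of $|v|^2$ equal to $\sigma^2$. Let $y$ be the argument whose distribution is being replaced. Let $F$ be the tuple of the other arguments, with current distribution $\pi$.

For each $F$ there is a great circle $C_F$ such that $v(F,y)=|v(F,y)|\,e(F,y)$ with $e(F,y)\in C_F$ for all $y$. Let $\Phi_F,\Psi_F$ be a real factorization for $C_F$ from Lemma 2, scaled so that $\|\Phi_F\|\le1$. In the direct sum of these Hilbert spaces, put
$$\Phi(u)=\big(\sqrt{\pi_F}\,\Phi_F(u)\big)_F,\qquad\Psi(y)=\big(\sqrt{\pi_F}\,|v(F,y)|\,\Psi_F(e(F,y))\big)_F.$$
Then $\|\Phi(u)\|\le1$. By the Cauchy–Schwarz inequality, $\mathbb E_y\|\Psi(y)\|=O(\sigma(\log r)/r)$.

Let $\ell(y)=\mathbb E_F[|v|\,\zeta(e)]$, where terms with $v=0$ count as zero. Lemma 2 gives
$$\mathbb E_F|\langle u,v(F,y)\rangle|=\langle\chi(u),\ell(y)\rangle-\langle\Phi(u),\Psi(y)\rangle\pm m^{-2}\,\mathbb E_F|v(F,y)|.$$
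Append the coordinate $\mathbb E_F|v(F,y)|^2$ to $\ell$. Apply Lemma 1, taking $U$ to be an $m^{-2}$-net of $S^d$ of size $m^{O(1)}$. For $u\in U$, the expectation of the first term is unchanged, and that of the second changes by $\tilde O(\sigma/(mr))$. The third contributes at most $\sigma m^{-2}$ both before and after the replacement.

The old and new expectations of $|\langle u,v\rangle|$ are both $\sigma$-Lipschitz in $u$. Passing from $U$ to $S^d$ therefore costs another $O(\sigma m^{-2})$. Since $r\le m$, the lemma follows. ∎

We cannot obtain a bit string by rounding the chosen points, because a tiny perturbation can rotate a spanned hyperplane by a large angle. We round the hyperplanes instead and count the possible outcomes.

**Lemma 4.** *Let $\nu_1,\dots,\nu_d$ be distributions on at most $M$ points of $\mathbb R^d$ each. Let $B$ be a real $(d+1)\times(d+1)$ matrix, and let $0\le s_1<s_2\le m$ be integers. For the map $v=w/|w^\circ|$ defined above, put $\tilde v=Bv$ if $s_1<|Bv|\le s_2$, and $\tilde v=0$ otherwise. Then $O(M\log(Mm))$ bits determine $\mathbb E_{\nu_1\times\dots\times\nu_d}|\langle u,\tilde v\rangle|$ to within $O(m^{-2})$ for all $u\in S^d$.*

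**Proof.** Pad each support to $M$ points, and store the weights rounded to multiples of $1/(Mm^3)$. Form the table of the $M^d$ values of $\tilde v$, with coordinates rounded down to multiples of $m^{-2}$. The weights and the table give the required accuracy.

The table is determined by the signs of the polynomials
$$|w^\circ|^2,\qquad|Bw|^2-s_i^2|w^\circ|^2,\qquad(Bw)_j,\qquad(Bw)_j^2-c^2|w^\circ|^2,$$
taken over all tuples and all multiples $c$ of $m^{-2}$ in $[0,m]$. These are $O(M^dm^3)$ polynomials of bounded degree. Their $O(M)$ variables are the coordinates of the points and the entries of $B$. By Fact D, only $(Mm)^{O(M)}$ tables can occur. We store $s_1$, $s_2$ and the index of the table. ∎

### 4.2 A Sketch with Additive Error

If $P$ lies in the unit ball, then $|v|\le\sqrt2$. The whole sphere $S^d$ is covered by $O(m)$ balls of radius $m^{-1/d}$. Lemma 3 with $r=m^{1/d}$ therefore gives error $\tilde O(m^{-1-1/d})$. This is a small fraction of $\epsilon$ for some $m=\tilde O(\epsilon^{-d/(d+1)})$. Lemma 4, with $B$ the identity, $s_1=0$ and $s_2=2$, encodes the result in $\tilde O(m)$ bits.

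If $n\le\epsilon^{-d/(d+1)}$, we instead apply Lemma 4 directly to the uniform distributions on $P$, with $m=\lceil1/\epsilon\rceil$. We obtain the following bound.

**Theorem 4.** *We have $A_d(\epsilon,n)=\tilde O(\min\{n,\epsilon^{-d/(d+1)}\})$. Moreover, every nondegenerate $P$ in the unit ball carries distributions $\nu_1,\dots,\nu_d$, each on $\tilde O(\epsilon^{-d/(d+1)})$ points, such that for all $q\in\mathbb R^d$,*
$$\Big|\bar D_P(q)-\kappa\sum_{x_1,\dots,x_d\ \mathrm{distinct}}\nu_1(x_1)\cdots\nu_d(x_d)\operatorname{dist}(q,\operatorname{aff}\{x_1,\dots,x_d\})\Big|\le\epsilon(1+|q|).$$

### 4.3 A Sketch with Relative Error

As in [5], we change coordinates so that additive error becomes relative error. This can make some values of $v$ very long, which weakens Lemma 3. However, the long values all point nearly along one hyperplane of $\mathbb R^{d+1}$, so they can be treated in one dimension less. When $d=3$, we need the following estimate for the cost of dropping that dimension.

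Write $u=(u_0,u')$ for vectors in $\mathbb R\times\mathbb R^d$, and let
$$\phi(u,y)=|\langle u,y\rangle|-|\langle u',y'\rangle|.$$

**Lemma 5.** *Let $d=3$ and $0<\delta\le1/2$. Let $u$ range over a finite subset of $S^3$, and let $y$ range over a finite set with $|y'|=1$ and $|y_0|\le\delta$. Then $\phi$ is uniformly within $O(\delta^4)$ of a real kernel of $\gamma_2$-norm $O(\sqrt\delta\log^2(1/\delta))$.*

**Proof.** We first show that real functions $a(u)$ and $b(y)$ with $\sup|a|\cdot\sup|b|\le T$ satisfy
$$\gamma_2(e^{iab}-1)=O(\min\{T,\sqrt T\}).\tag{4}$$
For $T\le1$, expand the exponential in its power series. For $T>1$, rescale so that $|a|\le1$ and $|b|\le T$. The power series gives $\gamma_2(e^{ia(b-\lfloor b\rfloor)})=O(1)$. The kernel $e^{ia\lfloor b\rfloor}$ has $O(T)$ distinct columns and entries of modulus $1$, so its norm is $O(\sqrt T)$. Multiplying these two kernels proves (4).

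Where $|u'|\le\delta^4$, we have $\phi=|u_0||y_0|+O(\delta^4)$, and the first term has norm at most $\delta$. Partition the remaining entries into $O(\log(1/\delta))$ rectangular blocks. In each block, require that $\rho/2<|u'|\le\rho$ for some $\rho\in[\delta^4,1]$, and that $u'/|u'|$ and $y'$ each range over a set of diameter at most $1/10$. By the triangle inequality, we can bound the norm block by block.

For any two lines through the origin, there are two perpendicular axes making angles of at most $45^\circ$ with them, respectively. We can therefore rotate $\mathbb R^3$ so that $|y_1|\ge1/2$ and $|u_2|\ge|u'|/2$ throughout the block. Then $\phi=|u_2||y_1|\,(|X+W|-|X|)$, where
$$X=\frac{u_1}{u_2}+\frac{y_2}{y_1}+\frac{u_3}{u_2}\cdot\frac{y_3}{y_1},\qquad W=\frac{u_0}{u_2}\cdot\frac{y_0}{y_1}.$$
The four ratios in $X$ are bounded by $2$. The two factors of $W$ are bounded by $4/\rho$ and $2\delta$. Put $T=8\delta/\rho$. The identity $|t|=\frac2\pi\int_0^\infty(1-\cos\lambda t)\lambda^{-2}d\lambda$ gives
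$$|X+W|-|X|=\frac2\pi\int_0^\infty\operatorname{Re}\big[e^{i\lambda X}(1-e^{i\lambda W})\big]\,\frac{d\lambda}{\lambda^2}.$$
Since $|X|+|W|=O(\delta^{-3})$, the integrand is $O(\min\{\delta^{-6},\lambda^{-2}\})$. Restricting $\lambda$ to $[\delta^{10},\delta^{-4}]$ thus changes each entry by $O(\delta^4)$.

The first two terms of $X$ contribute only row and column factors of modulus $1$ to $e^{i\lambda X}$. By (4), the integrand therefore has $\gamma_2$-norm $O(T/\lambda)$ for $\lambda\le1$, and $O(\sqrt\lambda\cdot\sqrt{\lambda T}/\lambda^2)=O(\sqrt T/\lambda)$ for $\lambda\ge1$. Including the factor $|u_2||y_1|$, the truncated kernel has norm
$$O\big(\rho(T+\sqrt T)\log(1/\delta)\big)=O\big(\sqrt\delta\log(1/\delta)\big)$$
on each block. ∎

We now construct the sketch for any $d\ge2$.

**Changing coordinates.** The set $P$ contains the vertices of a simplex, whose $d+1$ facets give linearly independent values of $v$. Hence $\|\cdot\|_P$ is a norm. The first $d$ coordinates of each nonzero value of $v$ form a unit vector. So some $b_0\in\{e_1,\dots,e_d\}$ satisfies $\|b_0\|_P\ge1/(d\kappa)$, and $|\langle b_0,v\rangle|\le1$ always holds.

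By John's theorem, $\|\cdot\|_P$ is within a factor $\sqrt{d+1}$ of a Euclidean norm. Extend $b_0$ to a basis $b_0,\dots,b_d$ whose vectors are orthogonal and of equal length in that Euclidean norm. Then $\|\sum_ju_jb_j\|_P=\Theta(|u|)$.

This basis can be stored in $O(L)$ bits. Indeed, $|P|$ and $|v|$ are at most $2^{O(L)}$, and the $d+1$ facet vectors have determinant at least $2^{-O(L)}$ in absolute value. Thus $\|\cdot\|_P$ lies between $2^{-O(L)}$ and $2^{O(L)}$ on $S^d$. Rounding $b_1,\dots,b_d$ to $O(L)$ bits therefore preserves $\|\sum_ju_jb_j\|_P=\Theta(|u|)$.

Let $B$ have rows $b_0,\dots,b_d$, and from now on write $v$ for $Bv$. This is a pencil map with
$$\mathbb E|\langle u,v\rangle|=\Theta(|u|),\qquad\mathbb E|v|\le\sum_j\mathbb E|v_j|=O(1),\qquad|v_0|\le1.\tag{5}$$
The decoder writes $(q,1)=\sum_ju_jb_j$. By (5) and homogeneity, it suffices to approximate $\mathbb E|\langle u,v\rangle|$ on $S^d$ to within a small constant times $\epsilon$. Fix a power of two $S$ with $4\le S\le m$ and $S=\Omega(m^{1/(d-1)})$, to be chosen below.

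**Values of length at most $S$.** Divide these into the level $s=1$, where $|v|\le1$, and the levels $s=2,4,\dots,S$, where $s/2<|v|\le s$. Setting the values outside one level to zero gives a pencil map. By (5), it has $\sigma^2=O(s)$, and its directions lie in the band $\{x\in S^d:|x_0|\le2/s\}$.

This band is covered by $O(r^{d-1}+r^d/s)$ balls of radius $1/r$. We may therefore apply Lemma 3 with
$$r=\min\{m^{1/(d-1)},(ms)^{1/d}\}.$$
The quantity $\sqrt s/(mr)$ is nondecreasing in $s$, and $r=\Theta(m^{1/(d-1)})$ when $s=S$. Encode each of the $O(\log m)$ levels by Lemma 4. This takes $\tilde O(m)$ bits in total, with error
$$E_1=\tilde O\big(\sqrt S\,m^{-d/(d-1)}\big).$$

**Values of length greater than $S$.** For each such tuple, put mass $|v'|/|P|^d$ at the point $y=v/|v'|$. By (5), the resulting measure $\tau$ has total mass $O(1)$, and its points satisfy $|y'|=1$ and $|y_0|\le\delta$, where $\delta=2/S$. These tuples contribute
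$$\int|\langle u',y'\rangle|\,d\tau+\int\phi(u,y)\,d\tau .$$
If $\tau\ne0$, we store its total mass and normalize it to a probability measure. By Fact A, $m$ weighted vectors approximate the first integral with error
$$E_2=O\big(m^{-(d+2)/(2d-2)}\big).$$

For the second integral, note that $|\phi|\le\delta$ and that $\phi$ is $O(1)$-Lipschitz in each argument. Let $U$ be an $m^{-2}$-net of $S^d$ of size $m^{O(1)}$. If $d\ne3$, sample $m$ points from $\tau$. By Hoeffding's inequality and a union bound over $U$, some sample has error $\tilde O(\delta/\sqrt m)$ on $U$. If $d=3$, apply Lemma 1, with $k=m$ and $\ell=0$, to the kernel of Lemma 5. Either way we obtain $O(m)$ weighted points, and their error on $S^d$ is
$$E_3=\begin{cases}\tilde O(S^{-1}m^{-1/2}),&d\ne3,\\ \tilde O(S^{-1/2}m^{-1}+S^{-4}),&d=3.\end{cases}$$
Rounding all these masses, weights and vectors to $O(\log m)$ bits adds error $O(m^{-2})$.

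**Choosing $S$.** Take $S$ as in the following table, rounded down to a power of two. The errors are shown up to logarithmic factors.

| | $S$ | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|---|
| $d=2$ | $m$ | $m^{-3/2}$ | $m^{-2}$ | $m^{-3/2}$ |
| $d=3$ | $m^{1/2}$ | $m^{-5/4}$ | $m^{-5/4}$ | $m^{-5/4}$ |
| $d\ge4$ | $m^{3/(2d-2)}$ | $m^{-(4d-3)/(4d-4)}$ | $m^{-(d+2)/(2d-2)}$ | $m^{-(d+2)/(2d-2)}$ |

Since $4d-3\ge2d+4$ for $d\ge4$, the total error is $\tilde O(m^{-1/\alpha_d})$ in every case. The sketch has $\tilde O(m)+O(L)$ bits. Choosing $m=\tilde O(\epsilon^{-\alpha_d})$ gives our last bound and completes the proof of Theorem 1.

**Theorem 5.** *We have $R_d(\epsilon,L)=\tilde O(\epsilon^{-\alpha_d})+O(L)$.*

## 5 Discussion and Possible Directions for Future Research

Theorem 1 settles the exponents but leaves gaps of powers of $\log(1/\epsilon)$. The logarithms in the corresponding bound on the number of arbitrary hyperplanes were eventually removed [7, 12], and the same may be possible here.

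Our bounds concern space alone, and we do not claim that the decoder of Lemma 4 is efficient. On a real RAM with square roots, one can instead store the weighted subsets of Theorem 4 in $\tilde O(\epsilon^{-d/(d+1)})$ words. A query with additive error then takes $\tilde O(\epsilon^{-d^2/(d+1)})$ time. We do not know whether polylogarithmic query time is possible in this space.

We also do not decide whether exact queries in logarithmic time need the $n^{d^2}$ space used in [3]. By Lemma 4, $O(n\log n)$ bits already suffice for any polynomially small additive error. Arguments that only count well-separated depth functions, as ours do, cannot approach that bound.

Finally, Lemma 3 applies to every pencil map. The unnormalized vector $w$ is one, and $|\langle(q,1),w\rangle|/d!$ is the volume of the simplex with vertices $q,x_1,\dots,x_d$. The statement about weighted subsets in Theorem 4 therefore also holds for mean Oja depth. The line distance depth proposed in [3] is not of this form when $d\ge3$, and its optimal exponents remain to be found.
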